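\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Instability of rational Arnoldi with three poles and a backward stable variant for large Lyapunov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational Krylov solvers for Lyapunov equations $AX+XA^*+BB^*=0$ normally perform one shifted linear solve per basis vector. We prove that this process is unstable in the worst case, even for symmetric negative definite $A$, three cyclically repeated positive poles, and exact orthogonalization. For classical rational Arnoldi and a sufficiently large condition number $\kappa$, one error of relative size $u$ in the first solve can keep the error of every approximation from the computed space above $c\kappa^{-1}u^{C/\ln\kappa}$ for any prescribed number of steps. In exact arithmetic the same examples converge at a rate independent of $\kappa$. Moreover, the backward error can grow exponentially for every deterministic rule that chooses the right-hand sides from earlier solves, without additional products with $A$. We then show that repeating a solve with a corrected right-hand side restores stability. In a normwise error model, two solves per step make $m$ steps backward stable whenever $m\kappa^2u$ is below an absolute constant, where $\kappa$ now bounds the conditioning of the shifted matrices. This result allows general matrices, adaptive poles, tangential directions, and any sketch that embeds the computed vectors.
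\end{abstract}

\section{Introduction}
We consider the continuous-time Lyapunov equation
\begin{equation}\label{lyap}
AX+XA^*+BB^*=0,
\end{equation}
where $A$ is a large stable matrix of order $n$ and $B$ has $p\ll n$ columns. Its solution is the controllability Gramian of a linear system, a basic ingredient of model reduction. The rational Krylov subspace method (RKSM) \cite{DS} and its tangential version \cite{DSZ} project \eqref{lyap} onto a space built from shifted linear solves, as in Ruhe's rational Arnoldi process \cite{R84,R98}. Their convergence theory, e.g., \cite{DKS}, assumes exact arithmetic.

Zhang and Xue \cite{ZX} recently accelerated tangential RKSM by randomized sketching and allowed a few poles to be reused. In some of their experiments the residual stalls far above the unit roundoff, at a level that depends strongly on how the space is expanded \cite[section~5.2]{ZX}. They later pointed out that the residuals of the solves may be amplified when the basis is formed \cite[section~3.1]{XZ}. This raises a basic question. Suppose that every solve is accurate and the basis is perfectly orthogonal. Is the computed space a rational Krylov space of a nearby matrix, and does it contain an accurate solution?

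The known answers are conditional. An inexact rational Arnoldi relation is exact for a perturbed matrix, but the perturbation involves the inverse of a computed Hessenberg matrix \cite{LM,G10}. The same inverse enters the bounds for Lyapunov equations of K\"urschner and Freitag \cite{KF}, who note that it may be large. Schr\"oder and Taslaman \cite{ST} analyze a single repeated pole, and Lund and Schweitzer \cite{LS} study the stability of extended Krylov bases, whose poles are $0$ and $\infty$. For general poles, the usual safeguard is a careful choice of the right-hand side of the next solve, called the continuation vector \cite{R98,BG}.

We show that both parts of the question have a negative answer, and we give a remedy.
\begin{enumerate}
\item \emph{Classical rational Arnoldi can lose almost all digits} (Theorem~\ref{thm:stag}). For large $\Lambda$ we use the poles $1,\Lambda,\Lambda^2$ cyclically, with symmetric negative definite matrices of condition number of order $\Lambda^2$. One error of size $u$ in the first solve limits the accuracy to $c\Lambda^{-2}u^{O(1/\ln\Lambda)}$ for any prescribed number of steps, however the solution is extracted from the space.
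\item \emph{Changing the continuation vector does not restore backward stability} (Theorem~\ref{thm:all}). With the same poles, the backward error can grow exponentially for every deterministic rule that uses only the earlier right-hand sides and solutions. Three is the smallest number of distinct positive poles for which this happens (Proposition~\ref{prop:two}).
\item \emph{A second solve does} (Theorem~\ref{thm:stable}). In the error model of section~\ref{sec:stable}, and if the shifted matrices are not too ill-conditioned, at most two solves per step give a relative backward error $O(\sqrt m\,u)$ after $m$ steps. Both solves use the same shifted matrix.
\end{enumerate}

The first two results are the main contribution, and we know of no earlier lower bounds of either kind. They use the tridiagonal representation of symmetric rational Krylov spaces \cite{F,DB,PPS}, and the second is an adversary argument in the style of \cite{NY}. The closest precedent for the third is due to Berljafa and G\"uttel \cite{BG}, who choose the continuation from an approximate preliminary solve. We combine that idea with an acceptance test modeled on iterated Gram--Schmidt \cite{DGKS} and prove an a priori bound that accounts for the errors of all earlier steps.

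Section~2 reviews rational Krylov processes with inexact solves. Section~3 presents the stable variant, section~4 proves the lower bounds, and section~5 concludes.

\section{Background}
This section fixes the error model and the notion of backward error. Unmarked norms are Euclidean or spectral, $\sigma_k$ is the $k$th largest singular value, and $c,C$ denote positive absolute constants in estimates.

\subsection{Tangential RKSM with inexact solves}
Let $\V_0=\range(B)$. Step $j$ selects a pole $s_j$ and a continuation vector $t_j\in\V_{j-1}$, and computes $w_j$ with
\begin{equation}\label{run}
(s_jI-A)w_j=t_j+f_j,\qquad \V_j=\V_{j-1}+\spn\{w_j\}.
\end{equation}
We call such a sequence a \emph{run}. It is \emph{exact} if all $f_j$ vanish. Tangential RKSM takes $t_j=Bd_j$. For $B=b$ a unit vector, \emph{classical rational Arnoldi} takes for $t_j$ the latest vector of the Gram--Schmidt basis of $\V_{j-1}$. We write
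\[
\mathcal Q_m(A,b)=\Big\{\prod_{j=1}^m(s_jI-A)^{-1}\pi(A)b:\ \pi\text{ a polynomial of degree at most }m\Big\}.
\]

Let $W_j,T_j,F_j$ collect the first $j$ vectors $w_i,t_i,f_i$. For every $s$,
\begin{equation}\label{pencil}
(sI-A)W_j=L_j(s)+F_j,\qquad L_j(s)=T_j+W_j\diag(s-s_1,\dots,s-s_j).
\end{equation}
In a basis of $\V_j$, this is the usual inexact rational Arnoldi relation. The matrix $L_j(s)$ is available without products with $A$.

\subsection{Backward error of a subspace}
The first assertion below is well known \cite{LM,G10}.

\begin{proposition}\label{prop:be}
Consider a run of $m$ steps.
\begin{enumerate}
\item[(i)] If $W_m$ has full column rank, the run is exact for $A+E$, where $E=F_mW_m^\dagger$. If all data are real and $A$ is symmetric, the same spaces and poles also belong to an exact run for $A+E$ with $E$ symmetric and $\|E\|_F\le\sqrt2\,\|F_mW_m^\dagger\|_F$. In either case, if $B=b$ and no pole is an eigenvalue of $A+E$, then $\V_m=\mathcal Q_m(A+E,b)$.
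\item[(ii)] Let $\Pi$ be the orthogonal projector onto $\V_m$. If $\V_m$ results from an exact run for $A+E$, with any poles and any starting block of $p$ columns, then $\|E\|\ge\sigma_{p+1}((I-\Pi)A\Pi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The matrix $E_0=F_mW_m^\dagger$ satisfies $E_0w_j=f_j$. In the symmetric case, write $E_0$ in an orthonormal basis that extends the Gram--Schmidt basis of $w_1,\dots,w_m$. Let $E$ be the symmetric matrix with the same lower triangle, diagonal included. Then $(E-E_0)w_j\in\range(W_{j-1})$, so $(s_jI-A-E)w_j\in\V_{j-1}$.

For $B=b$, induction gives $\V_m\subset\mathcal Q_m(A+E,b)$, with equality if $\dim\V_m=m+1$. Otherwise $\V_m=\range(W_m)$ is invariant under $A+E$ and contains $b$, and equality holds again.

(ii) The solutions of that exact run span a subspace of codimension at most $p$ in $\V_m$, which $A+E$ maps into $\V_m$. Hence $(I-\Pi)(A+E)\Pi$ has rank at most $p$.
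\end{proof}

The inexpensive residual formulas of RKSM rest on the rank property in (ii); see \cite{DSZ,KF}.

\subsection{Randomized sketching}
For a sketching matrix $S$ put $\|v\|_S=\|Sv\|$. As in \cite{ZX}, we take the embedding property as a hypothesis:
\begin{equation}\label{embed}
\tfrac12\|v\|^2\le\|v\|_S^2\le2\|v\|^2
\end{equation}
for all $v$ in the span of $B$ and of all computed solutions. The choice $S=I$ is allowed.

\section{A backward stable tangential RKSM with randomized sketching}\label{sec:stable}
By Proposition~\ref{prop:be}, the backward error is small if the solutions $w_j$ themselves are nearly orthogonal. Orthogonalizing them afterwards does not help, because it also combines their residuals. We therefore orthogonalize a solution by correcting its right-hand side and solving again.

\subsection{Algorithm outline}
Let $m$ be the maximum number of steps and put $\delta=1/(8\sqrt m)$.

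\medskip
\noindent\textbf{Algorithm 1.} For $j=1,\dots,m$:
\begin{enumerate}
\item Choose a pole $s_j$. Put $W=W_{j-1}$ and $L=L_{j-1}(s_j)$.
\item Choose $0\ne t\in\V_{j-1}$ with $St\perp\range(SL)$. If there is no such vector, stop.
\item Solve $(s_jI-A)y=t$ and compute $h=(SW)^\dagger Sy$.
\item If $\|Wh\|_S>\delta\|y\|_S$, replace $t$ by $t-Lh$ and return to line 3.
\item Put $w_j=y/\|y\|_S$ and $t_j=t/\|y\|_S$, and extend the basis of $\V_{j-1}$ to one of $\V_j$.
\end{enumerate}

A tangential direction $d_j$ is realized in line 2 by $t=Bd_j-L(SL)^\dagger SBd_j$, provided this vector is nonzero. For $p=1$ and $S=I$, line 2 is Ruhe's choice \cite{R98}. The vectors $t$ are stored and updated through their coordinates in the basis of $\V_{j-1}$, so that errors in line 4 stay in that space.

\subsection{Backward stability}
Suppose that all poles satisfy
\begin{equation}\label{kappa}
\|s_jI-A\|\le a,\qquad \|(s_jI-A)^{-1}\|\le\kappa/a.
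\end{equation}
We allow the following errors, where $h$ denotes the exact vector $(SW)^\dagger Sy$.
\begin{enumerate}
\item[(E1)] Each solve returns $y$ with $(s_jI-A)y=t+f$ and $\|f\|\le ua\|y\|$.
\item[(E2)] The vector in line 2 need only satisfy $\|t-Lv\|_S\ge\frac12\|t\|_S$ for all $v$.
\item[(E3)] Line 4 produces $t-Lh+g$, where $g\in\V_{j-1}$ and $\|g\|\le\sqrt m\,ua\|y\|$.
\item[(E4)] The test may be wrong by a factor of two. An accepted $y$ has $\|Wh\|_S\le2\delta\|y\|_S$, and a rejected $y$ has $\|Wh\|_S>\frac12\delta\|y\|_S$.
\end{enumerate}
Errors in forming $t$ from its coordinates and in representing $w_j$ in the extended basis are counted as part of $f$. Thus $u$ includes the usual dimensional factors and, for a non-orthonormal basis, its condition number.

\begin{theorem}\label{thm:stable}
Let $A$ and $B$ be real or complex, with poles and directions chosen in any way. Assume \eqref{embed}, \eqref{kappa}, \textup{(E1)--(E4)}, and $q:=256\,m\kappa u\le\frac12$.
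\begin{enumerate}
\item[(i)] Each step of Algorithm 1 uses at most $2+\lfloor\ln(64\kappa)/\ln(1/q)\rfloor$ solves. In particular, two solves suffice if $2^{14}m\kappa^2u<1$.
\item[(ii)] The vectors $w_j$ are linearly independent, and the computed run is exact for $A+E$, with the same $B$ and poles, where $\|E\|_F\le4\sqrt m\,ua$.
\item[(iii)] For real data and symmetric $A$, the computed spaces and poles belong to an exact run for $A+E$ with $E$ symmetric and $\|E\|_F\le6\sqrt m\,ua$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ contain the vectors accepted so far and $F$ their residuals. By (E4), the triangular QR factor of $SW$ has diagonal entries of modulus at least $\sqrt{1-4\delta^2}\ge\frac34$. Its strictly upper triangular part has Frobenius norm at most $2\delta\sqrt m=\frac14$. With \eqref{embed} and (E1), this gives
\begin{equation}\label{WF}
\sigma_{\min}(SW)\ge\tfrac12,\qquad \sigma_{\min}(W)\ge\tfrac1{2\sqrt2},\qquad \|F\|_F\le\sqrt{2m}\,ua.
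\end{equation}
Proposition~\ref{prop:be} now yields (ii) and (iii).

For (i), let $y$ be a rejected solution and $y^+$ the next one, with residuals $f$ and $f^+$. By \eqref{pencil},
\[
(s_jI-A)\big(y^+-(y-Wh)\big)=g+f^+-f+Fh.
\]
Since $\|h\|\le2\|y\|_S$ by \eqref{WF}, we obtain
\[
\|y^+-(y-Wh)\|_S\le8\sqrt m\,\kappa u\|y\|_S+2\kappa u\|y^+\|_S.
\]
The vector $S(y-Wh)$ is orthogonal to $\range(SW)$. Hence the right-hand side also bounds the projection of $Sy^+$ onto $\range(SW)$. If $y^+$ is rejected, that projection exceeds $\|y^+\|_S/(16\sqrt m)$ in norm. As $2\kappa u\le1/(32\sqrt m)$, it follows that $\|y^+\|_S\le q\|y\|_S$.

Suppose that $y^{(0)},\dots,y^{(r)}$, with right-hand sides $t^{(0)},\dots,t^{(r)}$, are all rejected. From (E1), $\|y^{(0)}\|\le2\kappa\|t^{(0)}\|/a$, and therefore
\[
\|y^{(l)}\|_S\le4\kappa q^l\|t^{(0)}\|_S/a\qquad(0\le l\le r).
\]
The $S$-norms of the errors $g$ thus sum to at most $16\sqrt m\,\kappa u\|t^{(0)}\|_S\le\frac14\|t^{(0)}\|_S$. Apart from these errors, $t^{(r)}-t^{(0)}$ lies in $\range(L)$. So (E2) and (E1) give
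\[
\tfrac14\|t^{(0)}\|_S\le\|t^{(r)}\|_S\le4a\|y^{(r)}\|_S\le16\kappa q^r\|t^{(0)}\|_S.
\]
Hence $64\kappa q^r\ge1$, which proves (i).
\end{proof}

If the algorithm stops in line 2, then $\V_{j-1}=\range(W_{j-1})$ is invariant under $A+E$. Suppose instead that it completes $m$ steps, with line 2 realizing directions $d_j$ and with lines 2 and 4 performed exactly. For the matrix $E$ in (ii) we have $L=(s_jI-A-E)W$, so $\V_m$ is spanned by $B$ and the vectors $(s_jI-A-E)^{-1}Bd_j$. This is the tangential space of \cite{DSZ} for $A+E$, with the intended directions.

\subsection{Attainable accuracy}
Backward stability lets us apply convergence bounds from exact arithmetic. We illustrate this with the standard comparison between RKSM and ADI; cf.\ \cite{DKS}.

\begin{corollary}\label{cor:conv}
In Theorem~\ref{thm:stable}, let $B=b$, $A+A^*\preceq-2\mu I$ with $\mu>0$, and $\operatorname{Re}s_j>0$. Suppose that $m$ steps are completed and $\eta:=6\sqrt m\,ua\le\mu/2$. Let $X_m$ be the Euclidean Galerkin solution of \eqref{lyap} on the computed space. With $E$ from \textup{(ii)} or \textup{(iii)},
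\[
\|X-X_m\|_F\le\frac{\|A\|\,\|b\|^2}{\mu^2}\Big(\|r_m(A+E)\|^2+\frac\eta\mu\Big),\qquad r_m(z)=\prod_{j=1}^m\frac{z+\bar s_j}{z-s_j}.
\]
\end{corollary}

\begin{proof}
Let $X'$ solve \eqref{lyap} for $A'=A+E$. Then $\|X'\|_F\le\|b\|^2/\mu$ and $\|X-X'\|_F\le(\eta/\mu)\|X'\|_F$. The ADI identity reads
\[
X'-r_m(A')X'r_m(A')^*=\sum_{j=1}^m2\operatorname{Re}(s_j)\,v_jv_j^*,\qquad v_j=(A'-s_jI)^{-1}r_{j-1}(A')b.
\]
Each $v_j$ lies in $\mathcal Q_m(A',b)=\V_m$. In the Frobenius inner product, the operator $Y\mapsto-AY-YA^*$ has norm at most $2\|A\|$ and coercivity constant $2\mu$. C\'ea's lemma, with the sum above as the comparison matrix, gives the bound.
\end{proof}

\section{Instability with one solve per step}
In this section all data are real and orthogonalization is exact. We say that a run has \emph{a single error of size $u$} if
\[
\|f_1\|\le u\|w_1\|,\qquad f_j=0\quad(j\ge2).
\]
In our examples $\|(s_1I-A)^{-1}\|\le1$, so even the forward error of $w_1$ is at most $u\|w_1\|$.

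The proofs have three steps. We (i) construct matrices for which the process reduces to a scalar recurrence, (ii) use its growth to find a vector orthogonal to $w_2,w_3,\dots$ and almost orthogonal to $w_1$, and (iii) couple this vector to an additional coordinate that the run never sees.

\subsection{A family of symmetric matrices}
Let $\Lambda\ge10^6$ and $\eps=1/\Lambda$. All congruences are modulo $3$. For $j\ge0$ put
\begin{equation}\label{poles}
s_j=1\ \ (j\equiv1),\qquad s_j=\Lambda\ \ (j\equiv2),\qquad s_j=\Lambda^2\ \ (j\equiv0).
\end{equation}
Let $e_0,\dots,e_N$ be the coordinate vectors of $\R^{N+1}$, and let $\Sigma=\diag(s_0,\dots,s_N)$. Let $J$ be symmetric tridiagonal with $J_{jj}=\alpha_j\in(0,1)$ and $J_{j,j+1}=\beta_j>0$, where
\begin{equation}\label{adm}
16\beta_j^2\le\min\{\alpha_j\alpha_{j+1},(1-\alpha_j)(1-\alpha_{j+1})\},\qquad s_j(1-\alpha_j)\ge\tfrac12,\qquad s_j/\alpha_j\le2\Lambda^2.
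\end{equation}
With $D=\diag(\alpha_j)$, the first condition gives
\begin{equation}\label{dom}
\tfrac12D\preceq J\preceq\tfrac32D,\qquad \tfrac12(I-D)\preceq I-J\preceq\tfrac32(I-D).
\end{equation}
Define
\begin{equation}\label{PA}
P=\Sigma^{1/2}(J^{-1}-I)\Sigma^{1/2},\qquad A=-\begin{bmatrix}P&Z\\Z^T&I\end{bmatrix},\qquad\|Z\|\le\tfrac18,
\end{equation}
where $Z$ has one or two columns. Since $I-J\preceq J^{-1}-I\preceq2D^{-1}$, we have $\frac14I\preceq P\preceq4\Lambda^2I$. Hence the spectrum of $-A$ lies in $[\frac18,5\Lambda^2]$, and $\|X\|\le4\|B\|^2$. Vectors of $\R^{N+1}$ are padded with zeros when $A$ acts on them.

For $y,\xi\in\R^{N+1}$ put $w(y)=\Sigma^{-1/2}Jy$ and $x(\xi)=\Sigma^{1/2}J^{-1}\xi$. By \eqref{adm} and \eqref{dom},
\begin{equation}\label{dual}
x(\xi)^Tw(y)=\xi^Ty,\qquad\|\xi\|\le\|x(\xi)\|\le2\sqrt2\,\Lambda\|D^{-1/2}\xi\|\le4\Lambda^2\|\xi\|,
\end{equation}
and also
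\begin{equation}\label{wnorm}
\|w(y)\|\le\|y\|,\qquad\|w(e_0)\|\ge\alpha_0/\Lambda\ge1/(2\Lambda).
\end{equation}
For $\tau>0$, direct multiplication shows that
\begin{equation}\label{M}
(\tau I+P)w(y)=t\iff M(\tau)y=\Sigma^{1/2}t,\qquad M(\tau)=\Sigma+(\tau I-\Sigma)J.
\end{equation}
If $\tau=s_i$, entry $i$ of $M(\tau)y$ is $s_iy_i$. Otherwise it is
\begin{equation}\label{row}
(\tau-s_i)\big(\beta_{i-1}y_{i-1}+\phi_i(\tau)y_i+\beta_iy_{i+1}\big),\qquad \phi_i(\tau)=\alpha_i+\frac{s_i}{\tau-s_i},
\end{equation}
where terms with indices outside $0,\dots,N$ are omitted. Every principal submatrix of $M(\tau)$ is nonsingular, by \eqref{M} applied to the corresponding submatrices of $J$ and $\Sigma$. We may therefore define
\[
\rho_j=\frac{\beta_j}{\phi_j(s_{j+2})},\qquad\Delta_j=\phi_j(s_{j+1})-\beta_{j-1}\rho_{j-1}.
\]
The values needed below are
\begin{equation}\label{phis}
\begin{array}{c|ccc}
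&j\equiv0&j\equiv1&j\equiv2\\\hline
\phi_j(s_{j+1})-\alpha_j&-1-(\Lambda^2-1)^{-1}&(\Lambda-1)^{-1}&(\Lambda-1)^{-1}\\
\phi_j(s_{j+2})-\alpha_j&-(1-\eps)^{-1}&(\Lambda^2-1)^{-1}&-(1-\eps)^{-1}
\end{array}
\end{equation}

\begin{lemma}\label{lem:step}
Let $t\in\spn\{e_0,\dots,e_j\}$ and $(s_{j+1}I+P)w(y)=t$. If $j=0$, then $y$ is a multiple of $e_0$. If $1\le j\le N$, then $\Delta_j\ne0$ and
\begin{equation}\label{step}
y=y'+\frac g{\Delta_j}\,(e_j-\rho_{j-1}e_{j-1}).
\end{equation}
Here $y'\in\spn\{e_0,\dots,e_{j-1}\}$ and $g\in\R$ depend only on $t$ and on the entries $\alpha_i,\beta_i$ with $i<j$. If $t=\pm e_j$, then $y'=0$ and $g\ne0$.
\end{lemma}

\begin{proof}
Put $\tau=s_{j+1}$. The rows $i>j$ of $M(\tau)$ vanish in columns $0,\dots,j$. Hence $y$ is supported on $0,\dots,j$ and solves the leading system. Let $y'$ solve the leading system on the indices $0,\dots,j-1$.

All rows $i<j$ annihilate $e_j-\rho_{j-1}e_{j-1}$. For row $j-1$ this is the definition of $\rho_{j-1}$. For row $j-2$ it holds because $s_{j-2}=\tau$, and for earlier rows because $M(\tau)$ is tridiagonal. Row $j$ maps this vector to $(\tau-s_j)\Delta_j$, which is nonzero by nonsingularity. Thus \eqref{step} holds with
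\[
g=\frac{s_j^{1/2}\,e_j^Tt}{\tau-s_j}-\beta_{j-1}y'_{j-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hide}
An exact run for $-P$, padded with zeros, is a run for $A$ with $\|f_j\|=\|Z^Tw_j\|$. Suppose that $Z=z$ is a single column and that $v\in\R^{N+1}$ is a column of $B$. Then every matrix $\widetilde X$ with range in $\R^{N+1}\times\{0\}$ satisfies
\[
\|X-\widetilde X\|\ge\frac{2\tau}{(1+\tau)^2}\,\big|z^T(\tau I+P)^{-1}v\big|^2\qquad(\tau>0).
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{PA}. Let $e_*$ be the last coordinate vector. Since $e_*^T\widetilde X=0$, the Cauchy--Schwarz inequality gives
\[
\|X-\widetilde X\|\ge e_*^TXe_*\ge\int_0^\infty(e_*^Te^{tA}v)^2\,dt\ge2\tau\,\big(e_*^T(\tau I-A)^{-1}v\big)^2.
\]
By block elimination, $e_*^T(\tau I-A)^{-1}v$ equals $-z^T(\tau I+P)^{-1}v$ divided by $1+\tau-z^T(\tau I+P)^{-1}z$. This Schur complement lies in $(0,1+\tau]$.
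\end{proof}

\subsection{Stagnation of classical rational Arnoldi}

\begin{theorem}\label{thm:stag}
Let $\Lambda\ge10^6$, $0<u<1$ and $m\ge1$. There are a symmetric matrix $A$ and a unit vector $b$ with the following properties.
\begin{enumerate}
\item[(i)] The spectrum of $-A$ lies in $[\frac18,500]\cup[\Lambda^2/100,5\Lambda^2]$ and meets both intervals.
\item[(ii)] Classical rational Arnoldi with the poles \eqref{poles} has a run of $m$ steps, with a single error of size $u$ and $\dim\V_m=m+1$, such that every $\widetilde X$ with range in $\V_m$ satisfies
\begin{equation}\label{stag}
\|X-\widetilde X\|\ge c\,\Lambda^{-2}u^{17/\ln(\Lambda/10^4)}.
\end{equation}
The residual $A\widetilde X+\widetilde XA+bb^T$ obeys the same bound, with $c/4$ in place of $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma=\Lambda/10^4\ge100$ and $k=1+\lceil\ln(1/u)/\ln\gamma\rceil$. Choose $N\equiv2$ with $N\ge\max\{m,3k+2\}$, let $b=e_0$, and set
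\[
\alpha_j=\begin{cases}\eps,&j\equiv1,\\1-\eps,&j\not\equiv1,\end{cases}\qquad
\beta_j=\begin{cases}\sqrt\eps/8,&j\not\equiv2,\\\eps/8,&j\equiv2,\ j<3k,\\\eps^2/8,&j\equiv2,\ j>3k.\end{cases}
\]
These entries satisfy \eqref{adm}.

\emph{The spectrum.} Let $v$ be supported on the indices $j\equiv0$. The principal submatrix $J'$ of $J$ on the indices $j\not\equiv2$ is block diagonal with $2\times2$ blocks. Therefore
\[
v^TJ^{-1}v\ge v^TJ'^{-1}v=\frac{\|v\|^2}{1-\eps-1/64},\qquad\text{and so}\qquad v^TPv\ge\frac{\Lambda^2}{64}\|v\|^2.
\]
Next let $y$ vanish on the indices $j\equiv1$, and put $y^{(0)}=(y_{3i})_i$ and $y^{(2)}=(y_{3i+2})_i$. By \eqref{dom},
\[
w(y)^TPw(y)=y^T(J-J^2)y\le y^T(I-J)y\le\tfrac32\eps\|y\|^2.
\]
The entries of $w(y)$ with $j\equiv1$ and with $j\equiv2$ give, respectively, the two bounds in
\[
\eps^{-1/2}\|w(y)\|\ge\max\Big\{\tfrac18\|y^{(0)}+y^{(2)}\|,\ (1-\eps)\|y^{(2)}\|-\tfrac\eps8\|y^{(0)}\|\Big\}\ge\tfrac1{18}\|y\|.
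\]
For the last inequality, use the first bound if $\|y^{(2)}\|\le\frac12\|y^{(0)}\|$ and the second otherwise. The Rayleigh quotient of $P$ at $w(y)$ is thus at most $486$. By the minimax principle, two thirds of the eigenvalues of $P$ are at most $486$, and the others are at least $\Lambda^2/64$. This proves (i) for every $Z$ allowed in \eqref{PA}.

\emph{The run.} Apply classical rational Arnoldi exactly to $-P$ and $e_0$. By Lemma~\ref{lem:step} and induction, $\V_j=\spn\{e_0,\dots,e_j\}$ and $t_{j+1}=\pm e_j$. The vector $w_1$ is a multiple of $w(e_0)$, and $w_{j+1}$ is a multiple of $w(e_j-\rho_{j-1}e_{j-1})$ for $j\ge1$. Define
\[
\xi_0=-1,\qquad\xi_{j+1}=\rho_j\xi_j,\qquad Z=z=\frac{x(\xi)}{8\|x(\xi)\|}.
\]
Then \eqref{dual} gives $z^Tw_j=0$ for all $j\ge2$. From \eqref{phis},
\[
\frac{\sqrt\Lambda}{24}\le-\rho_{3i}\le\frac{\sqrt\Lambda}{16},\qquad
\frac{\sqrt\Lambda}{16}\le\rho_{3i+1}\le\frac{\sqrt\Lambda}8.
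\]
Also $-\rho_{3i+2}\ge1/24$ for $i<k$, and $0<-\rho_{3i+2}\le\eps/16$ for $i\ge k$. Hence $\xi_{3i}$ is negative, $\xi_{3i+1}$ and $\xi_{3i+2}$ are positive, and
\begin{equation}\label{xis}
|\xi_{3i}|\le384\,\eps\,\xi_{3i+2},\qquad\xi_{3i+1}\le16\sqrt\eps\,\xi_{3i+2}.
\end{equation}
The ratio $\xi_{3i+5}/\xi_{3i+2}$ is at least $\Lambda/9216\ge\gamma$ for $i<k$, and at most $1/2048$ for $i\ge k$. Summing the two geometric series gives $\|D^{-1/2}\xi\|\le C\xi_{3k+2}$. By \eqref{dual},
\begin{equation}\label{xnorm}
\Lambda\gamma^k/384\le\xi_{3k+2}\le\|x(\xi)\|\le C\Lambda\,\xi_{3k+2}.
\end{equation}
With \eqref{wnorm} we obtain $|z^Tw_1|/\|w_1\|\le96\gamma^{-k}\le u$. By Lemma~\ref{lem:hide}, this is a run of classical rational Arnoldi for $A$ with a single error of size $u$.

\emph{The error.} Let $\tau=\frac12$ and $w(y)=(\tau I+P)^{-1}e_0$. Put $\nu_i=-\phi_i(\frac12)$, so that $\nu_i\ge1-\alpha_i$. We have $\nu_i\le2$ for $i\equiv1$ and $\nu_i\le2\eps$ otherwise. By \eqref{row},
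\[
\nu_iy_i-\beta_{i-1}y_{i-1}-\beta_iy_{i+1}=\begin{cases}\Lambda/(\Lambda^2-\frac12),&i=0,\\0,&i>0.\end{cases}
\]
Eliminate from the bottom, with pivots $\pi_N=\nu_N$ and $\pi_i=\nu_i-\beta_i^2/\pi_{i+1}$. Since $16\beta_i^2\le\nu_i\nu_{i+1}$, induction gives $\nu_i/2\le\pi_i\le\nu_i$. Thus $y_0\ge\frac12$ and $y_{i+1}=\beta_iy_i/\pi_{i+1}\ge\beta_iy_i/\nu_{i+1}>0$. In particular,
\[
y_{3i+2}\ge2^{-8}y_{3i}\quad\text{for all }i,\qquad y_{3i+3}\ge2^{-4}y_{3i+2}\quad\text{for }i<k.
\]
Together with \eqref{xis} and $\Lambda\ge10^6$, this shows that $|\xi_{3i}|y_{3i}\le\frac12\xi_{3i+2}y_{3i+2}$. All other terms of $\xi^Ty$ are positive, so
\[
\xi^Ty\ge\tfrac12\xi_{3k+2}\,y_{3k+2}\ge2^{-10-12k}\xi_{3k+2}.
\]
By \eqref{dual} and \eqref{xnorm}, $z^T(\tau I+P)^{-1}e_0\ge c\Lambda^{-1}2^{-12k}$. Lemma~\ref{lem:hide} gives $\|X-\widetilde X\|\ge c\Lambda^{-2}2^{-24k}$. This implies \eqref{stag}, because $k\le2+\ln(1/u)/\ln\gamma$ and $24\ln2<17$.

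Finally, if $R$ is the residual, then $X-\widetilde X=\int_0^\infty e^{tA}Re^{tA}\,dt$, and hence $\|X-\widetilde X\|\le4\|R\|$.
\end{proof}

\noindent\textbf{Discussion.} The exponent in \eqref{stag} tends to zero as $\Lambda$ grows. For $u=10^{-d}$ with $d$ large, take $\Lambda=10^{\sqrt d}$. Then only $O(\sqrt d)$ of the $d$ digits survive, although the condition number accounts for a loss of only $O(\sqrt d)$ digits.

The poles are well suited to these matrices. By (i), $\|r_m(A+E)\|\le0.997^{\lfloor m/3\rfloor}$ for every symmetric $E$ with $\|E\|\le\frac1{16}$. Exact RKSM therefore converges at a rate independent of $\Lambda$. For fixed $\Lambda$ and small $u$, Corollary~\ref{cor:conv} shows that Algorithm 1 reaches an error $O(\sqrt m\,\Lambda^4u)$ in $m=O(\ln(1/u))$ steps.

No single step of the failing run is close to breakdown on the scale of $u$. The formula for $w_j$ in the proof shows that its new component is always at least $\Lambda^{-4}\|w_j\|$. Since the theorem concerns the space itself, reorthogonalization, explicit projection and minimal residual extraction cannot remove the error.

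\subsection{Arbitrary continuation rules}
A \emph{continuation rule} is a deterministic map that selects
\[
t_j\in\range[b,W_{j-1}]\setminus\range L_{j-1}(s_j)
\]
from $b$, $T_{j-1}$ and $W_{j-1}$. The excluded vectors are those for which an exact run would return a combination of earlier solutions. The rule may also depend on $n$, $m$, $u$, the whole pole sequence, and a fixed sketching matrix. It has no other access to $A$. This covers the classical choice, Ruhe's choice \cite{R98}, and every other such choice computed from the basis and the Hessenberg pencil.

\begin{theorem}\label{thm:all}
Let $\Lambda\ge10^{13}$, $\gamma=\sqrt\Lambda/10^6$, $0<u<1$, and $m=3k+1$ with $k\ge1$. Fix any continuation rule and use the poles \eqref{poles}. For each statement below there are a symmetric $A$ with spectrum in $[-5\Lambda^2,-\frac18]$, a unit vector $b$, and a run of $m$ steps of this rule, with a single error of size $u$, for which the statement holds.
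\begin{enumerate}
\item[(i)] If $\V_m$ results from an exact run for $A+E$, with any starting vector and any poles, then
\[
\|E\|\ge\min\Big\{\frac18,\ \frac{u\gamma^k}{2\Lambda}\Big\}.
\]
\item[(ii)] Provided $\gamma^k\ge\Lambda/u$, we have $\range(W_m)=\V_m$, so that \eqref{pencil} without $F_m$ declares $\V_m$ invariant. Nevertheless, there is a block $B=[b,b']$ with orthonormal columns in $\V_m$ such that the solution of \eqref{lyap} satisfies $\|X-\widetilde X\|\ge c\Lambda^{-6}$ for every $\widetilde X$ with range in $\V_m$.
\end{enumerate}
\end{theorem}

Part (i) excludes every backward error bound of the form $u$ times a polynomial in $n$, $m$, $\|A\|$ and $\|A^{-1}\|$. Part (ii) can be read as a tangential run whose prescribed direction is always the first column of $B$. The relation then reports a zero residual, while the true error is bounded below independently of $u$.

\begin{proof}
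We take $N=3k+1$ and two columns in $Z$ for (i), and $N=3k$ and one column for (ii). This fixes the length of the padded vectors shown to the rule. Let $b=e_0$. We construct $J$ during an exact run for $-P$, choosing its entries from the table
\[
\begin{array}{c|ccc}
&j\equiv0&j\equiv1&j\equiv2\\\hline
\alpha_j&1-\eps\ \text{ or }\ 1-2\eps&\eps^2\ \text{ or }\ \frac12&\frac13\ \text{ or }\ \frac23\\
\beta_j&\eps/8&\sqrt{\alpha_j}/8&\sqrt\eps/8
\end{array}
\]
Every sequence of choices satisfies \eqref{adm}. By \eqref{phis},
\begin{equation}\label{rhos}
\frac1{32}\le-\rho_{3i}\le\frac1{16},\qquad
\frac1{24}\le\sqrt{\alpha_{3i+1}}\,\rho_{3i+1}\le\frac18,\qquad
\frac{\sqrt\eps}8\le-\rho_{3i+2}\le\frac{3\sqrt\eps}8.
\end{equation}

\emph{A scalar recurrence.} Put $\alpha_0=1-\eps$ and $\xi_0=1$. Suppose that $\alpha_i$, $\beta_i$ and $\xi_i\ne0$ have been fixed for $i<j$, where $1\le j\le N$, and that
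\[
\range(W_j)=\spn\{w(e_0),\dots,w(e_{j-1})\},\qquad\V_j=\spn\{e_0,\dots,e_j\}.
\]
By Lemma~\ref{lem:step}, the vectors $w_1,\dots,w_j$ do not depend on the remaining entries of $J$. The rule therefore selects $t_{j+1}$ before $\alpha_j$ is chosen.

Write $w_{j+1}=w(y)$ with $y$ as in \eqref{step}. The restriction on $t_{j+1}$ means that $g\ne0$, so the two spaces grow as required, except that $\V_{N+1}=\V_N$. Define $\xi_j$ by $\sum_{i\le j}\xi_iy_i=0$. This gives
\begin{equation}\label{game}
\xi_j=\rho_{j-1}\xi_{j-1}(1-h_j\Delta_j),\qquad h_j=\frac{\sum_{i<j}\xi_iy_i'}{g\rho_{j-1}\xi_{j-1}}.
\end{equation}
The number $h_j$ does not depend on $\alpha_j$. Let $\Delta'$ and $\Delta''$ be the values of $\Delta_j$ for the first and second choice of $\alpha_j$ in the table.

\emph{The choice for $j\not\equiv1$.} The identity $\Delta''(1-h_j\Delta')-\Delta'(1-h_j\Delta'')=\Delta''-\Delta'$ shows that one of the two choices gives
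\[
|1-h_j\Delta_j|\ge\frac{|\Delta''-\Delta'|}{|\Delta'|+|\Delta''|}.
\]
For $j\equiv2$, \eqref{phis} and \eqref{rhos} give $|\Delta_j-\alpha_j|\le\frac1{64}$, while $|\Delta''-\Delta'|=\frac13$. For $j\equiv0$ they give $|\Delta_j+1-\alpha_j|\le\frac3{64}\eps$, while $|\Delta''-\Delta'|=\eps$. In both cases we can choose $\alpha_j$ so that
\begin{equation}\label{quarter}
|1-h_j\Delta_j|\ge\tfrac14.
\end{equation}

\emph{The choice for $j\equiv1$.} Now $\eps\le\Delta'\le2\eps$ and $\Delta''\ge\frac12$. If $|1-h_j\Delta'|\ge\frac12$, we choose $\alpha_j=\eps^2$, which makes $\rho_j\ge\Lambda/24$. Otherwise $h_j>1/(2\Delta')\ge\Lambda/4$, and we choose $\alpha_j=\frac12$. Then $|1-h_j\Delta''|\ge\Lambda/9$ and $\rho_j\ge1/17$. In other words, a rule that guards against the first choice overcorrects for the second. In both cases,
\begin{equation}\label{dilemma}
|1-h_j\Delta_j|\ge\tfrac12,\qquad\rho_j\,|1-h_j\Delta_j|\ge\Lambda/160.
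\end{equation}

This completes the construction of $J$ and $\xi$. By \eqref{rhos}--\eqref{dilemma},
\[
\frac{|\xi_{3i+3}|}{|\xi_{3i}|}\ge\frac1{32}\cdot\frac\Lambda{160}\cdot\frac14\cdot\frac{\sqrt\eps}8\cdot\frac14\ge\gamma>3,
\]
and $|\xi_{3i+1}|+|\xi_{3i+2}|\le C\sqrt\Lambda\,|\xi_{3i+3}|$. Put $x=x(\xi)$. By \eqref{dual} and \eqref{wnorm},
\begin{equation}\label{outcome}
|\xi_{3k}|\ge\gamma^k,\qquad|x^Tw_1|\le2\Lambda\|w_1\|,\qquad x^Tw_j=0\quad(2\le j\le m).
\end{equation}
Since the rule sees only $b$ and the vectors $t_j,w_j$, the padded run is a run of the same rule for every matrix $A$ in \eqref{PA}.

\emph{Proof of \textup{(i)}.} Here $\V_m=\R^{N+1}$, and $\range(W_m)$ is a hyperplane in it. Let $v$ be its unit normal, and let $\widehat x$ be the orthogonal projection of $x$ onto it. Since $\widehat x^Tw(e_{3k})=\xi_{3k}$ and $\|w(e_{3k})\|\le1$, we have $\|\widehat x\|\ge\gamma^k$. Put
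\[
Z=\theta\,\big[\widehat x/\|\widehat x\|,\ v\big],\qquad\theta=\min\{1/8,\ u\gamma^k/(2\Lambda)\}.
\]
By \eqref{outcome} and Lemma~\ref{lem:hide}, the run has a single error of size $u$. The nonzero singular values of $(I-\Pi)A\Pi$ are those of $Z$, and both equal $\theta$. Proposition~\ref{prop:be}(ii) gives the claim.

\emph{Proof of \textup{(ii)}.} Here $m=N+1$, so $\range(W_m)=\V_m=\R^{N+1}$. Put $Z=z=x/(8\|x\|)$ and $b'=e_N$. Since $\|x\|\ge\gamma^k\ge\Lambda/u$, the run has a single error of size $u$. The growth estimates give $\|\xi\|\le C\sqrt\Lambda\,|\xi_N|$, and so $\|x\|\le C\Lambda^{5/2}|\xi_N|$.

Take $\tau=\Lambda=s_{N-1}$. Then $M(\tau)e_N=(\Lambda-\Lambda^2)\phi_N(\Lambda)e_N$, where $|\phi_N(\Lambda)|\le4\eps$. By \eqref{M}, $(\tau I+P)^{-1}e_N=y_Nw(e_N)$ with $|y_N|\ge\frac14$. Hence
\[
|z^T(\tau I+P)^{-1}e_N|\ge\frac{|\xi_N|}{32\|x\|}\ge c\Lambda^{-5/2},
\]
and Lemma~\ref{lem:hide} gives $\|X-\widetilde X\|\ge c\Lambda^{-6}$.
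\end{proof}

\subsection{Two poles}
The last result shows that a third pole is needed in both theorems. It applies to classical rational Arnoldi, whose continuation vectors are orthonormal. For related work with one or two poles, see \cite{ST,LS}.

\begin{proposition}\label{prop:two}
Let $A+A^T\preceq-2\mu I$ with $\mu>0$. Consider a run with orthonormal vectors $t_j$, whose poles take at most two values $s',s''\ge0$. Let $a$ bound $\|s'I-A\|$ and $\|s''I-A\|$, and put $\kappa=a/\mu$. If $\|f_j\|\le ua\|w_j\|$ for all $j$ and $6\sqrt m\,\kappa^4u\le1$, then the run is exact for some $A+E$ with $\|E\|\le6\sqrt m\,\kappa^3ua$.
\end{proposition}

\begin{proof}
Let $\widehat W$ have the columns $(s_jI-A)^{-1}t_j$. For a unit vector $y$, split $\widehat Wy=z'+z''$ according to the poles. The vectors $t'=(s'I-A)z'$ and $t''=(s''I-A)z''$ are orthogonal, and we may assume $\|t'\|\ge1/\sqrt2$. Then
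\[
a\|t'\|\,\|\widehat Wy\|\ge t'^T(s''I-A)\widehat Wy=z'^T(s'I-A)^T(s''I-A)z'\ge\|Az'\|^2\ge\|t'\|^2/\kappa^2.
\]
Hence $\sigma_{\min}(\widehat W)\ge1/(\sqrt2\,\kappa^2a)$. Also $\|w_j\|\le2/\mu$, so $\|F_m\|_F\le2\sqrt m\,\kappa u$ and
\[
\|W_m-\widehat W\|\le\|F_m\|_F/\mu\le\tfrac12\sigma_{\min}(\widehat W).
\]
Thus $\sigma_{\min}(W_m)\ge1/(3\kappa^2a)$, and Proposition~\ref{prop:be}(i) applies.
\end{proof}

\section{Conclusion}
Accurate solves and an orthonormal basis do not make rational Arnoldi stable. With three positive poles and a symmetric definite matrix, the classical method can stagnate at an arbitrarily small power of the error level, and no deterministic continuation rule based on the earlier solves is backward stable. Under the hypotheses of Theorem~\ref{thm:stable}, repeating the solve with a corrected right-hand side removes the instability, also in the tangential and sketched setting.

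The lower bounds concern worst-case errors and prescribed poles. Their constants are not optimized, and we report no numerical experiments. In particular, we do not claim that this mechanism causes the stagnation observed in \cite{ZX}. Theorem~\ref{thm:all} does not cover randomized rules, or rules that use further products with $A$, such as those of \cite{BG} and the repeated-pole rule of \cite{ZX}. Whether a bounded number of such products per step can replace the second solve remains open.

\end{document}
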